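# A Short Proof of the Transfer Risk Bound for Learning Around a Common Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Denevi, Ciliberto, Stamos and Pontil proved that the bias vector of Ridge Regression can be learned from a stream of $T$ tasks with excess transfer risk $O(1/T)$, at a fixed sample size per task. We give a short, self-contained proof of their theorem. Under the same assumptions, it halves the constant and doubles the range of step sizes. The main observation is that, once the inputs are fixed, a classical one-line inequality bounds the norm of the matrix sending all past noise to the current iterate. Since this matrix has only $d$ rows, the iterates are bounded in mean square. A scalar telescoping sum then gives the rate for their average.

## 1 Introduction

In learning-to-learn (LTL), datasets from past tasks are used to choose an algorithm for future ones. Denevi et al. [4] study the case in which the algorithm is Ridge Regression centered at a vector $h$. They split each incoming dataset into a training part and a test part, take a gradient step in $h$ on the test error, and return the average of the iterates. Their main result [4, Prop. 3] bounds the excess transfer risk of this procedure.

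The difficult part of that result is a convergence rate for averaged Stochastic Gradient Descent (SGD) on a Least Squares (LS) problem. The iterates are multiplied by a new random matrix at every step, and existing analyses follow their second moment matrices through these products. In this work we replace that computation by the expansion of one square and a count of rows. The proof relies on no external result.

**Paper organization.** Sec. 2 fixes the setting and writes the test error as an LS loss. Sec. 3 recalls the meta-algorithm and states the rate for SGD. Sec. 4 deduces the main bound, and Sec. 5 concludes. The two supporting propositions are proved in App. A and App. B. App. C contains extensions that the main bound does not need.

**Previous work.** The LS reformulation, the noise estimate and the eigenvalue comparison below are due to [4]; we only shorten their derivation. The SGD rate goes back to Bach and Moulines [1]. Its proof in [4, App. C], adapted from [5], passes through five intermediate results. These involve products of random matrices, a Neumann series and separate estimates for bias and variance.

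Simplified analyses were given by Jain et al. [7], who study the stationary covariance through operators on matrices, and by Meterez et al. [9], who follow the diagonal of the covariance for Gaussian inputs. The simplest analysis we know, and the closest to ours, is that of Kahalé [8, Lemma 2.1 and App. B]. It bounds the second moment matrix of an auxiliary sequence in the semidefinite order, sums covariances by a matrix geometric identity, and estimates the bias separately. Our argument needs no auxiliary sequence, no covariance recursion and no matrix series, and one inequality controls both the initial error and the noise. Those works also cover matters that do not arise here, such as unbounded inputs.

We keep the overall plan of [3, 4, 7, 8], which is to bound the iterates and then sum their correlations. The one-step inequality (8) is classical in the worst-case analysis of the Widrow–Hoff rule, see Cesa-Bianchi, Long and Warmuth [2] and Hassibi, Sayed and Kailath [6]. Telescoping the increments of SGD is an idea of Polyak and Juditsky [10]. The step we have not seen elsewhere is the use of (8) as an operator norm bound, which gives pathwise the estimate that [4, Lemmas 16–17] derive in expectation.

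## 2 Learning-to-Learn Problem

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the operator norm and $\preceq$ for the semidefinite order. For $H\succeq0$, we let $\|e\|_H^2=\langle e,He\rangle$.

### 2.1 The Environment

A task $\mu=(w,p,\eta)$ is drawn from an environment $\rho$. It consists of a vector $w\in\mathbb R^d$, an input distribution $p$ and a noise distribution $\eta$. Its data are generated by drawing $x_i\sim p$ and $\epsilon_i\sim\eta$ independently and setting $y_i=\langle x_i,w\rangle+\epsilon_i$. Let $\Sigma_\mu=\mathbb E_{x\sim p}\,xx^\top$. The following collects the hypotheses of [4, Asm. 1 and Ex. 1].

**Assumption 1** (Tasks around a common mean). *The inputs lie in the unit ball and $\mathbb E\,\lambda_{\min}(\Sigma_\mu)>0$. Almost surely, $\eta$ has mean zero and variance at most $\sigma_\epsilon^2$, and*
$$\mathbb E[w\mid p]=\bar w,\qquad \mathbb E\big[(w-\bar w)(w-\bar w)^\top\mid p\big]\preceq\sigma_w^2I.$$

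About $w$ and the noise we use only one consequence (compare [4, Rem. 8]). Given $p$ and the inputs, the variables $w-\bar w,\epsilon_1,\epsilon_2,\dots$ are centered and mutually uncorrelated, and they obey the above second moment bounds.

### 2.2 The Inner Algorithm and its Transfer Risk

Fix the sample size $n$ and a parameter $\lambda>0$. On a training set $Z_k=(X_k,\mathbf y_k)$ of $k\in\{0,\dots,n\}$ points, with the inputs as rows of $X_k$, the inner algorithm minimizes $\frac1n\|X_ku-\mathbf y_k\|^2+\lambda\|u-h\|^2$ over $u$. Its output is
$$w_h(Z_k)=P_k\Big(h+\frac{X_k^\top\mathbf y_k}{n\lambda}\Big),\qquad P_k=\Big(I+\frac{X_k^\top X_k}{n\lambda}\Big)^{-1}.\tag{1}$$
For $k=0$ this means $P_0=I$ and $w_h(Z_0)=h$. Given $m\ge1$ further points $(X',\mathbf y')$ from the same task, define
$$\mathcal L_{k,m}(h)=\frac1{2m}\|X'w_h(Z_k)-\mathbf y'\|^2,\qquad \mathcal E_k(h)=\mathbb E\,\mathcal L_{k,m}(h).$$
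The expectation is over the task and the data, and it does not depend on $m$. The LTL problem is to minimize the *transfer risk* $\mathcal E_n$.

### 2.3 The Test Error as a Least Squares Loss

The next statement describes both the risk $\mathcal E_n$ and the loss on which the meta-algorithm is trained. We prove it in App. A.

**Proposition 1** (LS Form of the Test Error). *Under Asm. 1, let $U=X'P_k/\sqrt m$ and $H_k=\mathbb E\,U^\top U=\mathbb E[P_k\Sigma_\mu P_k]$. There is a random vector $\xi$, not depending on $h$, such that*
$$\mathcal L_{k,m}(h)=\tfrac12\|U(h-\bar w)-\xi\|^2\tag{2}$$
*and, with $\sigma_{k,m}^2=\sigma_w^2+\big(\frac1m+\frac k{(n\lambda)^2}\big)\sigma_\epsilon^2$,*
$$\|U\|_\infty\le1,\qquad \mathbb E[\xi\mid U]=0,\qquad \mathbb E[\xi\xi^\top\mid U]\preceq\sigma_{k,m}^2I.\tag{3}$$
*Furthermore, $\mathcal E_k(h)-\mathcal E_k(\bar w)=\frac12\|h-\bar w\|_{H_k}^2$ and*
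$$\frac{\lambda^2\,\mathbb E\,\lambda_{\min}(\Sigma_\mu)}{(k/n+\lambda)^2}\,I\preceq H_k\preceq\mathbb E\|\Sigma_\mu\|_\infty\,I.\tag{4}$$
*In particular, $\bar w$ is the unique minimizer of $\mathcal E_k$.*

## 3 The Splitting Stochastic Meta-Algorithm

### 3.1 The Splitting Step

The meta-algorithm [4, Alg. 1] receives i.i.d. datasets of $n$ points, each from a fresh task. Fix $r\in\{0,\dots,n-1\}$. The first $r$ points of the $t$-th dataset serve for training and the other $n-r$ for testing. This produces i.i.d. copies $\mathcal L^{(t)}$ of the function $\mathcal L_{r,n-r}$.

### 3.2 The Stochastic Step

Starting from a fixed $h^{(0)}\in\mathbb R^d$, the meta-algorithm computes
$$h^{(t)}=h^{(t-1)}-\gamma\nabla\mathcal L^{(t)}(h^{(t-1)}),\qquad \bar h_T=\frac1{T+1}\sum_{t=0}^Th^{(t)}.\tag{5}$$
By Eq. (2), the errors $e_t=h^{(t)}-\bar w$ satisfy
$$e_t=e_{t-1}-\gamma U_t^\top(U_te_{t-1}-\xi_t),\tag{6}$$
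where the pairs $(U_t,\xi_t)$ are i.i.d. The following rate for this recursion is proved in App. B.

**Proposition 2** (Rate of Averaged SGD). *Let $\gamma>0$ and let $(U_t,\xi_t)_{t\ge1}$ be i.i.d. copies of a pair $(U,\xi)\in\mathbb R^{m\times d}\times\mathbb R^m$ such that, almost surely,*
$$\gamma\|U\|_\infty^2\le1,\qquad \mathbb E[\xi\mid U]=0,\qquad \mathbb E[\xi\xi^\top\mid U]\preceq\sigma^2I.$$
*Let $H=\mathbb E\,U^\top U$, and let $e_t$ follow Eq. (6) from a fixed $e_0$. Then*
$$\mathbb E\Big\|\frac1{T+1}\sum_{t=0}^Te_t\Big\|_H^2\le\frac4{T+1}\Big(\frac{\|e_0\|^2}\gamma+\sigma^2d\Big).\tag{7}$$

## 4 Statistical Analysis

We can now prove the main result. In [4, Prop. 3] it is stated for $\gamma\le1/2$ and with $4K_\rho$ in place of $2K_\rho$.

**Proposition 3** (Excess Transfer Risk). *Let Asm. 1 hold and set $K_\rho=\mathbb E\|\Sigma_\mu\|_\infty/\mathbb E\,\lambda_{\min}(\Sigma_\mu)$. For every $r\in\{0,\dots,n-1\}$, $\lambda>0$ and $0<\gamma\le1$, the output of Eq. (5) satisfies*
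$$\mathbb E\,\mathcal E_n(\bar h_T)-\min_h\mathcal E_n(h)\le\frac{(r/n+\lambda)^2}{\lambda^2}\,\frac{2K_\rho}{T+1}\Big(\frac{\|h^{(0)}-\bar w\|^2}\gamma+\Big(\sigma_w^2+\Big(\frac1{n-r}+\frac r{(n\lambda)^2}\Big)\sigma_\epsilon^2\Big)d\Big).$$

**Proof.** By Prop. 1, the left-hand side equals $\frac12\mathbb E\|\bar h_T-\bar w\|_{H_n}^2$. The upper bound in Eq. (4) for $k=n$ and the lower bound for $k=r$ give
$$H_n\preceq\frac{(r/n+\lambda)^2}{\lambda^2}K_\rho\,H_r.$$
By Eq. (3) and $\gamma\le1$, Prop. 2 applies to $e_t=h^{(t)}-\bar w$ with $H=H_r$ and $\sigma^2=\sigma_{r,n-r}^2$. Inserting its bound on $\mathbb E\|\bar h_T-\bar w\|_{H_r}^2$ proves the claim. ∎

## 5 Conclusion and Future Work

The bound of [4] follows from a formula for the test residual, a deterministic inequality for one gradient step and a telescoping sum. The dimension enters only as the number of rows of a matrix. App. C shows that the SGD argument also holds for misspecified noise. It may therefore be useful for clustered environments [4, Ex. 2], where one must in addition control the distance between the minimizers of $\mathcal E_r$ and $\mathcal E_n$.

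## References

[1] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.

[2] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for a generalization of the Widrow–Hoff rule. *COLT*, 429–438, 1993.

[3] A. Défossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

[4] G. Denevi, C. Ciliberto, D. Stamos and M. Pontil. Learning to learn around a common mean. *NeurIPS*, 2018.

[5] A. Dieuleveut, N. Flammarion and F. Bach. Harder, better, faster, stronger convergence rates for least-squares regression. *JMLR*, 18, 2017.

[6] B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2):267–280, 1996.

[7] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

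[8] N. Kahalé. Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623, 2024.

[9] A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan and S. Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

[10] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

# Appendix

## A Proof of Prop. 1

Substituting $\mathbf y_k=X_kw+\boldsymbol\epsilon_k$ in Eq. (1) gives $w_h(Z_k)-w=P_k\big(h-w+X_k^\top\boldsymbol\epsilon_k/(n\lambda)\big)$. Since $\mathbf y'=X'w+\boldsymbol\epsilon'$, Eq. (2) holds with
$$\xi=U(w-\bar w)+\frac{\boldsymbol\epsilon'}{\sqrt m}-\frac{UX_k^\top\boldsymbol\epsilon_k}{n\lambda}.$$

The inputs lie in the unit ball, so $\|X_k\|_\infty^2\le k$ and $\|X'\|_\infty^2\le m$. Hence the eigenvalues of $P_k$ lie in $[\lambda/(k/n+\lambda),1]$, and $\|U\|_\infty\le1$. Eq. (4) follows from these eigenvalue bounds and the identity $\|e\|_{H_k}^2=\mathbb E\langle P_ke,\Sigma_\mu P_ke\rangle$.

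Given $p$ and the inputs, the three terms of $\xi$ are centered and uncorrelated. Their variances along any unit vector are at most $\sigma_w^2$, $\sigma_\epsilon^2/m$ and $k\sigma_\epsilon^2/(n\lambda)^2$, respectively. As $U$ is a function of the inputs, this proves Eq. (3).

Finally, the cross term in Eq. (2) has mean zero, so $\mathcal E_k(h)=\frac12\|h-\bar w\|_{H_k}^2+\frac12\mathbb E\|\xi\|^2$. ∎

## B Proof of Prop. 2

**Step 1: the iterates are bounded.** For arbitrary vectors $e$ and $\xi$, put $q=Ue-\xi$. Since $\gamma\|U\|_\infty^2\le1$,
$$\|e-\gamma U^\top q\|^2\le\|e\|^2-2\gamma\langle Ue,q\rangle+\gamma\|q\|^2=\|e\|^2+\gamma\|\xi\|^2-\gamma\|Ue\|^2.\tag{8}$$

Condition on $U_1,\dots,U_t$, and stack $\xi_1,\dots,\xi_t$ into one vector $z$. The recursion (6) is linear, so $e_t=Fe_0+Gz$ for matrices $F$ and $G$ that are now fixed. Applying Eq. (8) $t$ times and dropping its negative term gives
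$$\|Fe_0+Gz\|^2\le\|e_0\|^2+\gamma\|z\|^2\qquad\text{for all vectors }e_0,z.$$
Taking $z=0$ shows that $\|Fe_0\|\le\|e_0\|$. Taking $e_0=0$ shows that $\|G\|_\infty^2\le\gamma$, so each of the $d$ rows of $G$ has squared norm at most $\gamma$.

The pairs $(U_s,\xi_s)$ are independent, so under our conditioning $z$ is centered with covariance at most $\sigma^2I$. Thus $e_t$ has conditional mean $Fe_0$, and each of its $d$ coordinates has conditional variance at most $\gamma\sigma^2$. We obtain
$$\mathbb E\|e_t\|^2\le V:=\|e_0\|^2+\gamma\sigma^2d\qquad\text{for all }t\ge0.\tag{9}$$

**Step 2: the correlations telescope.** By Eq. (6) and $\mathbb E[U^\top\xi]=0$, we have $\mathbb E[e_t-e_{t+1}\mid e_0,\dots,e_t]=\gamma He_t$. Hence $\gamma\,\mathbb E\langle e_s,He_t\rangle=\mathbb E\langle e_s,e_t-e_{t+1}\rangle$ whenever $s\le t$. We expand the square, count its nonnegative diagonal terms twice, and run the recursion for one extra step:
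$$\gamma\,\mathbb E\Big\|\sum_{t=0}^Te_t\Big\|_H^2\le2\sum_{s=0}^T\sum_{t=s}^T\mathbb E\langle e_s,e_t-e_{t+1}\rangle=2\sum_{s=0}^T\mathbb E\langle e_s,e_s-e_{T+1}\rangle\le4(T+1)V.\tag{10}$$
The last inequality uses Cauchy–Schwarz and Eq. (9). Dividing by $\gamma(T+1)^2$ gives Eq. (7). ∎

## C Two Extensions

**Remark 1** (A Smaller Constant). Iterating the conditional expectation in Step 2 and using $\gamma H\preceq I$, we get
$$\mathbb E\langle e_s,e_{T+1}\rangle=\mathbb E\langle e_s,(I-\gamma H)^{T+1-s}e_s\rangle\ge0.$$
The left-hand side of Eq. (10) is therefore at most $2\sum_{s=0}^T\mathbb E\|e_s\|^2$. This halves the bound (7), so Prop. 3 holds with $K_\rho$ in place of $2K_\rho$.

**Remark 2** (Misspecified Noise). The auxiliary rate [4, Thm. 12] assumes of the noise only that $\mathbb E[U^\top\xi]=0$ and $\mathbb E[U^\top\xi\xi^\top U]\preceq\sigma^2H$. The same row count covers this case.

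By Eq. (6), the block of $G$ that multiplies $\xi_s$ has the form $M_sU_s^\top$, where $M_s$ is a bounded function of $U_{s+1},\dots,U_t$. The vector $U_s^\top\xi_s$ is centered and independent of all later pairs, so the terms $M_sU_s^\top\xi_s$ are orthogonal in $L^2$. Consequently,
$$\mathbb E\|Gz\|^2=\sum_{s=1}^t\mathbb E\|M_sU_s^\top\xi_s\|^2\le\sigma^2\sum_{s=1}^t\mathbb E\operatorname{tr}(M_sHM_s^\top)=\sigma^2\,\mathbb E\operatorname{tr}(GG^\top)\le\gamma\sigma^2d.$$
Together with $\|Fe_0\|\le\|e_0\|$, this gives $\mathbb E\|e_t\|^2\le2V$. The identities in Step 2 and Rem. 1 remain valid, because $\mathbb E[U^\top\xi]=0$. They bound the left-hand side of Eq. (10) by $4(T+1)V$ once more, so Eq. (7) holds unchanged. Since the excess LS risk is half of the left-hand side of Eq. (7), this recovers [4, Thm. 12] with its constants.
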